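# Piecewise linear copulas on Voronoi and Delaunay partitions: a threshold in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether the leaves of a Voronoi or Delaunay partition can be weighted efficiently under the constraint of uniform margins, a question left open by Laverny, Masiello, Maume-Deschamps and Rullière. For generic sites, Voronoi partitions in every dimension and triangulations in dimension two carry only the independence copula. In dimension $d\ge3$, copulas on the Delaunay partition of $n$ random sites approximate every copula density. Over $\alpha$-Hölder densities the error is $n^{-\alpha(d-1)/d^2}$ up to logarithms, against $n^{-\alpha/d}$ without the constraint. A linear program on the Delaunay partition of the pseudo-observations then gives a proper copula that attains the minimax rate when $\alpha>d/(2d-2)$. Below this threshold, no copula on that partition attains it.

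## 1. Introduction

A nonparametric estimator of a copula density should itself have uniform margins. Wavelet estimators [2, 11] have good rates but do not enforce this property. Checkerboard copulas [15] and the empirical beta copula [19] obtain it from a product structure. Partitions that follow the data, such as Delaunay tessellations [18], are attractive in density estimation, but averaging a copula density over their leaves does not preserve its margins.

Laverny, Masiello, Maume-Deschamps and Rullière [13] proposed to build a partition first, and then to project the leaf frequencies onto the weights that define a copula. They mention Voronoi and Delaunay partitions but restrict themselves to boxes. Their Remark 1 leaves open whether other polytopes can be weighted efficiently within the copula constraints. The closest other work we know is by Anderson, Prokhorov and Zhu [1], who found that these constraints severely restrict the vertices of a planar triangulation carrying a piecewise linear density. We know of no earlier approximation theorem for copulas on an unstructured partition.

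We answer the question for both families. For generic sites, Voronoi partitions and planar triangulations carry only the independence copula (Theorem 1). In dimension $d\ge3$, random Delaunay partitions approximate every copula density, at a price that we identify up to logarithms: leaves of diameter $h$ resolve dependence only at the scale $h^{1-1/d}$ (Theorem 3). This gives matching risk bounds for rank-based estimation (Theorem 4).

The main step is a rigidity theorem for the Poisson–Delaunay triangulation (Theorem 2). The linear system involved differs from that of volume rigidity, but its elementary vertex addition and gluing rules parallel those in [5]. Our proof compares a surface with a volume through local modifications, in the manner of Burton and Keane [6]; see [12] for rigidity percolation on lattices. Its dimension count resembles the pinning lemma for random linear systems [3]. The planar case is closely related to the theorem of Billera and Whiteley on generic $C^1$ splines [4, 21].

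Section 2 defines the model and treats the partitions that carry only independence. Section 3 proves the rigidity theorem, and Section 4 derives the approximation rate. Section 5 deals with estimation, and Section 6 concludes.

## 2. The polytopic piecewise linear copula

### 2.1. Definition

Let $d\ge2$ and $\mathbb I=[0,1]^d$. We write $|\cdot|$ for volume and Euclidean norm, and $\#$ for cardinality. The positive constants $C,c_0$ may change from line to line. A function is *balanced* if its $d$ one-dimensional margins vanish. Thus $c\ge0$ is a copula density exactly when $c-1$ is balanced on $\mathbb I$.

**Definition 1 (Polytopic copulas).** For a finite partition $\mathcal L$ of $\mathbb I$, let $\mathcal C(\mathcal L)$ be the set of copula densities that are constant on each leaf. Let $X\subset(0,1)^d$ be a set of $n$ *sites*. The partition $\mathcal V(X)$ consists of the Voronoi cells of $X$ intersected with $\mathbb I$. The partition $\mathcal D(X)$ consists of the simplices of a Delaunay triangulation of $X$ and the *outer leaf* $\mathbb I\setminus\operatorname{conv}X$.

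Simplices are $d$-dimensional unless stated otherwise, and we identify them with their vertex sets. Circumballs are open, and those of Delaunay simplices contain no site.

**Definition 2 (Generic points).** A set of points is *generic* if all its coordinates are algebraically independent over $\mathbb Q$. It has *distinct coordinates* if, for each $i$, no two of its points have the same $i$th coordinate.

Sites with a joint density are almost surely generic. This covers continuous samples and jittered ranks.

**Definition 3 (Fields).** A *field* on a set with distinct coordinates is a map $u$ from that set to $\mathbb R^d$. For a simplex $\sigma$, put

$$Du(\sigma)=\sum_{i=1}^d\sum_{v\in\sigma}\frac{u_i(v)}{\prod_{z\in\sigma\setminus v}(v_i-z_i)}.$$

A field is a *solution* on a family of simplices if $Du$ vanishes on that family. The space $\mathcal P$ of *trivial fields* consists of the maps $p(x)=(p_1(x_1),\dots,p_d(x_d))$, where the $p_i$ are polynomials of degree at most $d$ with $\sum_ip_i^{(d)}=0$.

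The inner sum is a divided difference, so trivial fields are solutions on every family. Two trivial fields that agree at $d+1$ points with distinct coordinates are equal.

### 2.2. Properties

For a $k$-dimensional simplex $F$ with distinct coordinates and a smooth function $\Phi$, the Hermite–Genocchi formula [7] reads

$$\frac1{|F|}\int_F\Phi^{(k)}(x_i)\,dx=k!\sum_{v\in F}\frac{\Phi(v_i)}{\prod_{z\in F\setminus v}(v_i-z_i)}.\tag{1}$$

In particular, if $\phi(x)=\sum_i\Phi_i^{(d)}(x_i)$ and $u_i(v)=\Phi_i(v_i)$, then

$$\int_\sigma\phi=d!\,|\sigma|\,Du(\sigma).\tag{2}$$

**Proposition 1 (Copula constraints).** *Let $X$ have distinct coordinates. A function $g$ that is constant on the leaves of $\mathcal D(X)$ is balanced if and only if it vanishes on the outer leaf and*

$$\sum_\sigma g_\sigma|\sigma|\,Du(\sigma)=0\quad\text{for every field }u\text{ on }X.\tag{3}$$

**Proof.** A thin slab $\{x_1<\varepsilon\}$ lies in the outer leaf, so a balanced $g$ vanishes on that leaf. Every field comes from smooth functions $\Phi_i$, and (2) gives the claim. ∎

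**Remark 1 (Degrees of freedom).** Condition (3) consists of $dn$ equations. A Poisson–Delaunay triangulation has on average $2$ triangles per site in the plane, and $24\pi^2/35\approx6.77$ tetrahedra per site in dimension three [17]. This suggests a threshold. It does not give approximation, since all the feasible densities might merely oscillate around $1$ at the scale of the leaves.

The *star* of a vertex is the family of simplices containing it. The vertex is *interior* if its star covers a neighbourhood of it.

**Proposition 2 (Uniqueness).** *Let $I$ be a finite set of interior vertices of a locally finite triangulation with generic vertices. If $u$ vanishes outside $I$ and is a solution on the stars of $I$, then $u=0$.*

**Proof.** We may assume that $I$ is connected in the edge graph. The proof has two parts: we order $I$, and then we degenerate a matrix to triangular form.

Put $m=\#I$ and choose a vertex $a^{m+1}\notin I$ adjacent to $I$. We enumerate $I$ as $a^1,\dots,a^m$, giving rank $k$ to $a^k$ and rank $0$ to all other vertices. We require that each $a^k$, $k\le m$, has the highest rank in some, but not all, of the simplices of its star.

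Suppose that the set $J\neq\emptyset$ of vertices still to be enumerated forms a connected graph with $a^{m+1}$. If this graph has no cut vertex, put $H=J$ and $b=a^{m+1}$. Otherwise choose an end block whose set $H$ of non-cut vertices avoids $a^{m+1}$, and let $b$ be its cut vertex. In both cases, all neighbours of $H$ in this graph lie in $H\cup\{b\}$.

A generic ray from $b$ through the union of the stars of $H$ leaves that union for the last time through a facet $F$ with $b\notin F$. This facet has no vertex in $H$, because those vertices are interior. Hence $F\cup\{a\}$ is a simplex for some $a\in H$, and $F$ avoids $J\cup\{a^{m+1}\}$. Enumerate $a$ next. It is highest in $F\cup\{a\}$, it has a neighbour of higher rank, and its removal leaves the graph connected. This constructs the order.

By symmetry it suffices to show $u_1=0$. For $v\in I$, let $\zeta_v$ be the piecewise affine hat function of $v$, and put $b_v(\sigma)=\int_\sigma\partial_1\zeta_v$. The margins of $\partial_1\zeta_v$ in the coordinates $2,\dots,d$ vanish. By (1), the identity $\sum_\sigma b_v(\sigma)Du(\sigma)=0$ therefore reduces to

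$$\sum_{a\in I}M_{va}u_1(a)=0,\qquad M_{va}=\sum_{\sigma\ni a}\frac{b_v(\sigma)}{\prod_{z\in\sigma\setminus a}(a_1-z_1)}.$$

The divergence theorem gives

$$b_v(\sigma)=\frac1{d!}\sum_{F}\pm\det(z_j-v_j)_{z\in F\setminus v,\ 2\le j\le d},\tag{4}$$

where $F$ runs over the facets of $\sigma$ containing $v$. With the signs fixed, no first coordinate occurs here. By genericity, it is enough to show that $\det M$ is a nonzero rational function of the first coordinates.

Replace the first coordinate of $a^k$ by $t^k$ for $k\le m+1$, and let $t\to\infty$. Then $t^{kd}M_{va^k}$ tends to the sum of $b_v(\sigma)$ over the simplices whose highest vertex is $a^k$. This sum vanishes if $v$ has rank greater than $k$, so the limit matrix is triangular.

For $v=a^k$, the sum runs over a nonempty proper part of the star. The terms of (4) cancel, except those of the facets separating this part from the rest of the star. At least one such facet exists, and distinct facets give distinct monomials in the algebraically independent numbers $z_j-v_j$. The diagonal entries are thus nonzero. ∎

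**Corollary 1 (Enclosed regions).** *Consider a locally finite triangulation of $\mathbb R^d$ with generic vertices, and a bounded open set $\Omega$. Let $u$ be a solution on the simplices with a vertex in $\Omega$. If $u$ equals $p\in\mathcal P$ at the vertices of all simplices meeting $\partial\Omega$, then $u=p$ at all vertices in $\Omega$.*

Indeed, Proposition 2 applies to $(u-p)\mathbf 1_\Omega$.

### 2.3. Partitions that carry only independence

**Theorem 1 (Forced independence).** *Let $X$ be generic. Then $\mathcal C(\mathcal V(X))=\{1\}$ for every $d\ge2$. If $d=2$, then $\mathcal C(\mathcal D(X))=\{1\}$, and the same holds for any triangulation of $X$.*

**Proof.** *Triangulations.* Extend the triangulation to a large triangle $\Delta$ by adding three generic vertices. There are now $2n+1$ triangles. Consider the $2n$ equations (3) on their weights, for fields vanishing at the new vertices. They are independent by Proposition 2. Constant weights satisfy them, since (2) gives $\sum_\sigma|\sigma|Du(\sigma)=|\Delta|Du(\Delta)=0$. Hence only constant weights do. A balanced function vanishes on the added triangles, so it is zero.

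*Voronoi cells.* By genericity, the leaves are simple polytopes. A vertex $y$ in the relative interior of a $k$-face $\Gamma$ of $\mathbb I$ belongs to exactly $k+1$ leaves, whose sites form a set $S$.

We first show that distinct vertices cannot satisfy $y_i=y'_i\in(0,1)$. Such an equality would be an identity between rational functions of the sites. If some site lies in $S\setminus S'$, moving it fixes $y'$ and slides $y$ along a line of $\Gamma$ on which $x_i$ is not constant. The case $S'\setminus S\ne\emptyset$ is symmetric. If $S=S'$, rotate the sites slightly about $y$ so that their equidistant flat passes through $y'+\varepsilon e_i$. This changes $y_i'$ and fixes $y$. In each case the identity fails.

Now fix a vertex $y$ with $k\ge1$. The edges leaving $y$ inside $\Gamma$ have directions $f^0,\dots,f^k$, which can be scaled so that their only linear relation is $\sum_jf^j=0$. The $j$th leaf at $y$ has all these edges except $f^j$, and $d-k$ further edges common to the $k+1$ leaves.

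For a simple polytope $P$ and a linear form $\ell$ that is constant on no edge, Lawrence's formula [14] states that

$$|\{x\in P:\ell(x)\le a\}|=\sum_v\frac{|\det E_v|}{d!\prod_{f\in E_v}\ell(f)}\,(a-\ell(v))_+^d,$$

where $E_v$ lists the edge directions leaving the vertex $v$. Take $i$ with $0<y_i<1$, and let $\ell$ tend to $x_i$. No edge at $y$ is orthogonal to $e_i$, by the absence of ties. Near $a=y_i$, the other vertices contribute a polynomial in $a$.

The $k+1$ determinants at $y$ have equal absolute values. Therefore a density with values $w_j$ on these leaves can have a uniform $i$th margin only if

$$\sum_j\frac{w_j}{\prod_{l\ne j}f^l_i}=0,\qquad\text{that is,}\qquad\sum_jw_jf^j_i=0.$$

This holds for every free coordinate of $\Gamma$, so the $w_j$ are equal. Adjacent leaves share a vertex, and the density is constant. ∎

**Remark 2 (Adding the corners).** The planar result persists for triangulations of the whole square whose vertices are $X$ and the four corners. Let $g$ be balanced and constant on the triangles, and put $G(x)=\int_{[0,x]}g$. A crease of $\partial_2G$ along the horizontal line through a site would continue to the side $x_1=1$, where $\partial_2G=0$. So $\partial_2G$ is continuous, affine on each triangle and zero at the corners, and the same holds for $\partial_1G$. Thus $G$, extended by zero, is a $C^1$ quadratic spline, as studied in [4, 21]. Projective maps act on such splines by homogenization, and one of them makes all vertices generic. The mixed derivative of the transformed spline is balanced, hence zero by Theorem 1. It follows that $G=0$.

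## 3. Rigidity of random Delaunay triangulations

From now on $d\ge3$. Approximation will follow by duality once we know that local solutions of $Du=0$ are trivial.

**Definition 4 (Bracing).** A family of simplices *braces* a set $W$ if every solution on the family agrees on $W$ with a trivial field.

If a family braces two sets sharing $d+1$ points, it braces their union.

### 3.1. Braced configurations

**Proposition 3 (Adding a vertex).** *Let $F_1\cup\{v\},\dots,F_d\cup\{v\}$ be distinct simplices on generic points. If a solution on them equals $p\in\mathcal P$ on all the $F_k$, it equals $p$ at $v$.*

**Proof.** The numbers $s_{i,z}=1/(v_i-z_i)$ are algebraically independent. The vector $u(v)-p(v)$ is annihilated by the matrix $(\prod_{z\in F_k}s_{i,z})_{k,i}$. Its determinant is a signed sum of distinct monomials, and so is nonzero. ∎

**Proposition 4 (Joins with a path).** *Let $\Lambda$ be a finite family of $(d-1)$-point sets, $d+2$ of which are pairwise disjoint, and let $W$ be its union. There is $m\ge2$, depending only on the combinatorics of $\Lambda$, such that for generic points the simplices*

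$$\tau\cup\{\ell^k,\ell^{k+1}\},\qquad\tau\in\Lambda,\quad1\le k<m,$$

*brace $W\cup\{\ell^1,\dots,\ell^m\}$.*

**Proof.** Let $T_m$ be the solution space. Its dimension is the same for all generic positions. By Proposition 3, restriction $T_{m+1}\to T_m$ is injective, so it is bijective for some $m\ge2$.

Fix $u\in T_m$. For every generic position $t$ of $\ell^{m+1}$, the field extends with a unique value $y(t)$, which is rational in $t$ by Cramer's rule. For $F=\tau\cup\{\ell^m\}$, let $q_{i,F}$ interpolate $u_i$ on $F$ with degree at most $d-1$. Put $s_{i,z}=1/(t_i-z_i)$ and $V_{i,F}(t_i)=\prod_{z\in F}s_{i,z}$. The extension satisfies the rational identities

$$\sum_i\{y_i(t)-q_{i,F}(t_i)\}V_{i,F}(t_i)=0.\tag{5}$$

Write $V_i=(V_{i,F})_F$. Applying $\partial_j\partial_k$ with $j\ne k$ gives

$$\sum_i(\partial_j\partial_ky_i)V_i+(\partial_ky_j)V_j'+(\partial_jy_k)V_k'=0.$$

These $d+2$ vectors are linearly independent. Indeed, their entries are polynomials in the algebraically independent $s_{i,z}$, because $V'_{i,F}=-V_{i,F}\sum_{z\in F}s_{i,z}$. Keep the rows of disjoint sets $\tau_1,\dots,\tau_{d+2}$. Specialize $s_{i,z}=l^{3^i}$ at one point of $\tau_l$, and $s_{i,z}=1$ elsewhere. Column operations produce the generalized Vandermonde matrix with nodes $1,\dots,d+2$ and distinct exponents $3,\dots,3^d,2\cdot3^j,2\cdot3^k$, which is nonsingular.

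Thus $y_j$ depends only on $t_j$. Each summand of (5) then depends on its own variable, so it is a constant $\gamma_{i,F}$, with $\sum_i\gamma_{i,F}=0$. Consequently

$$y_i(t_i)=q_{i,F}(t_i)+\gamma_{i,F}\prod_{z\in F}(t_i-z_i).$$

The field $y$ is trivial and agrees with $u$ on every $F$. Proposition 3 extends the agreement to $\ell^{m-1},\dots,\ell^1$. ∎

We now realize these joins inside a Delaunay triangulation. This is the step that fails in the plane. Given an open ball $B$ and a finite set $\eta$ outside $\overline B$, let $O(\eta)$ consist of the points of $\eta$ that lie on the boundary of some open ball meeting $B$ and containing no point of $\eta$.

**Proposition 5 (Filling a ball).** *There are nonempty open sets $\mathcal G_j\subset B^{m_j}$, $j\ge1$, such that every finite generic $\eta$ outside $\overline B$ has the following property for all large $j$.*

$(\mathrm B_j)$ *For almost every $\xi\in\mathcal G_j$, the Delaunay simplices of $\eta\cup\xi$ whose circumballs meet $B$ brace $O(\eta)$.*

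**Proof.** We first construct $\mathcal G_j$ so that each $\xi\in\mathcal G_j$ comes within $1/j$ of every point of $\partial B$ and, when generic, is braced by Delaunay simplices with circumballs inside $B$.

It suffices to build the configuration for $B=\{|x|^2<x_1\}$. This ball is the image of $\{y_1>1\}$ under the inversion $y\mapsto y/|y|^2$. Choose a finite set in $\{y_1=1\}$ whose image is sufficiently dense in $\partial B$. We can arrange that its projections $y'=(y_2,\dots,y_{d-1})\in\mathbb R^{d-2}$ are generic, and that their Delaunay triangulation $\Lambda$ contains $d+2$ disjoint $(d-2)$-simplices.

Replace each first coordinate by $1-\varepsilon|y'|^2$, and let $W$ be the inverted set. For $\tau\in\Lambda$, some affine function satisfies $a_\tau(y')\le|y'|^2$ at the chosen points, with equality exactly on $\tau$. The half-space $\{y_1>1-\varepsilon a_\tau(y')\}$ inverts to a ball $B_\tau$, which tends to $B$ as $\varepsilon\to0$. Its closure meets $W$ exactly in $\tau$, and it is tangent at $0$ to the $d$th axis.

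Fix a small $\varepsilon$, take $m$ from Proposition 4, and add the points $\ell^k=k\varepsilon'e_d$, $k\le m$. A sphere through $\ell^k$ and $\ell^{k+1}$ has the equation

$$|x|^2-\sum_{i<d}b_ix_i-(2k+1)\varepsilon'x_d+k(k+1)\varepsilon'^2=0.$$

Requiring it to contain $\tau$ is a nonsingular linear system for $b$, since the rows are proportional to $(1-\varepsilon|y'|^2,y')$. This sphere therefore tends to $\partial B_\tau$ as $\varepsilon'\to0$, and the other points of $W$ are then strictly outside it. So are the other $\ell^l$, because it meets the axis only twice.

All the simplices of Proposition 4 are thus Delaunay. Shrink the configuration slightly towards the centre of $B$, so that their closed circumballs lie in $B$. Take a small neighbourhood of it as $\mathcal G_j$.

Now let $v\in O(\eta)$. Move the origin to $v$ and denote inverted sets by a star. By the definition of $O(\eta)$, the support function of the ball $B^*$ strictly exceeds that of $(\eta\setminus v)^*\cup\{0\}$ in some direction, and hence in nearby directions.

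As $j\to\infty$, the polytope $\operatorname{conv}\xi^*$ tends to $\overline{B^*}$, uniformly in $\xi\in\mathcal G_j$. Its facet normals therefore become dense in the sphere. For large $j$, at least $d$ of its facets have closed outer half-spaces missing $(\eta\setminus v)^*\cup\{0\}$. Inverting back gives $d$ Delaunay simplices $F\cup\{v\}$ with $F\subset\xi$. Proposition 3 adds $v$ to the braced set $\xi$. ∎

### 3.2. The Poisson–Delaunay triangulation

We will use a standard percolation estimate twice. Tile $\mathbb R^d$ by closed unit cubes, finitely many of which are bad, the others being good. The *sea* is the unbounded component of the union of the good cubes. The *holes* are the components of the complement of the sea.

**Proposition 6 (Small holes).** *Suppose that only $N$ given cubes can be bad, and that the states of cubes whose centres are at mutual distance greater than $k$ are independent. There is $\varepsilon_0(d,k)>0$ such that, if each cube is bad with probability at most $\varepsilon_0$, then for $t\ge1$ all holes have diameter at most $t$ with probability at least $1-Ne^{-t}$. On this event, any two points of the sea are joined by a path in the sea that stays within distance $t$ of the segment between them.*

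**Proof.** The boundary of a component of the complement of a closed connected set in $\mathbb R^d$ is connected; this is the Phragmén–Brouwer property [22, Chapter II]. The boundary of a hole lies in the sea and is also covered by bad cubes. A hole of diameter greater than $t$ thus yields a self-avoiding chain of $m=\lceil t/\sqrt d\rceil$ touching bad cubes. This has probability at most $N3^{dm}\varepsilon_0^{m/(2k+1)^d}$, which is at most $Ne^{-t}$ for small $\varepsilon_0$. For the last claim, go around each hole along its boundary. ∎

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, and put $Q_R=[-R,R]^d$. Write $\mathcal S(Q)$ for the Delaunay simplices whose closed circumballs lie in $Q$. This family depends only on $\Pi\cap Q$.

**Theorem 2 (Local rigidity).** *For $d\ge3$, the probability that $\mathcal S(Q_{2R})$ braces $\Pi\cap Q_R$ tends to $1$ as $R\to\infty$.*

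**Proof.** For $z\in\mathbb Z^d$, let $C_z=rz+Q_{r/2}$. Let $B_z$ and $B_z'$ be the open balls with centre $rz$ and radii $3r\sqrt d$ and $6r\sqrt d$. Put $\eta_z=\Pi\cap(B_z'\setminus B_z)$ and $O_z=O(\eta_z)$.

Call a region *filled* if every open ball of radius $r/4$ inside it contains at least $d+1$ points. Call $z$ *ready* if $B_z'\setminus B_z$ is filled and $\eta_z$ satisfies $(\mathrm B_j)$, with $\mathcal G_j$ translated to $B_z$. Call $z$ *good* if, in addition, $B_z$ is filled. The range of dependence in $z$ does not depend on $r$. We can therefore fix $r$, and then $j$, so that Proposition 6 applies.

Let $\mathcal S_z$ consist of the Delaunay simplices whose circumballs meet $B_z$. Two facts will be used.

* If $z$ is ready, the simplices of $\mathcal S_z$ have closed circumballs in $B'_z$ and vertices in $O_z\cup B_z$. The other Delaunay simplices do not depend on $\Pi\cap B_z$. By Proposition 2, a solution on $\mathcal S_z$ that equals $p\in\mathcal P$ on $O_z$ also equals $p$ on $\Pi\cap B_z$.
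* If $z$ is good, every closed Delaunay circumball meeting $C_z$ lies in $B_z$. If $C_{z'}$ touches $C_z$, then $B_z\cap B_{z'}$ contains $d+1$ points.

Take $R_0$ large, $s=(\log R_0)^2$ and $R_0\le R\le6^{d+1}R_0$. Define

$$\pi(R)=\Pr\{\mathcal S(Q_R)\text{ does not brace }\Pi\cap Q_s\},$$
$$\pi'(R)=\Pr\{0\text{ is ready and }\mathcal S(Q_R)\text{ does not brace }O_0\}.$$

*Step 1: from balls to cubes.* Declare the cubes not meeting $Q_{3s}$ good. Suppose that all holes have diameter at most $s$, and that $\mathcal S(Q_{6R})$ braces $O_z$ for every ready $z$ whose cube meets $Q_{3s}$.

By the two facts and Proposition 6, a solution then equals one trivial field on the balls of all sea cubes meeting $Q_{2s}$. A hole meeting $Q_s$ has its boundary in those cubes, so Corollary 1 extends the equality to the hole. By stationarity,

$$\pi(6R)\le Cs^d\{\pi'(5R)+e^{-s/r}\}.\tag{6}$$

*Step 2: a surface bound on the dimension.* Let $\mathcal E$ be the event that each ball of radius $s/10$ centred in $Q_{4R}\setminus Q_{2R}$ contains between $d+1$ and $s^d$ points. Then $\Pr(\mathcal E^c)\le CR^de^{-c_0s}$.

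Choose an $s/10$-net of $\partial Q_{3R}$ with $O(R^{d-1})$ points. Let $N$ be the sum of $d\,\#(\Pi\cap(y+Q_s))$ over the net points $y$ for which $\mathcal S(y+Q_R)$ fails to brace $\Pi\cap(y+Q_s)$. Both $N$ and $\mathcal E$ depend only on $\Pi\setminus Q_R$, and

$$\mathbb E(N\mathbf 1_{\mathcal E})\le CR^{d-1}s^d\pi(R).$$

At most $N$ linear conditions make a solution on $\mathcal S(Q_{4R})$ trivial on every cube $y+Q_s$. On $\mathcal E$, neighbouring cubes share $d+1$ points, and every closed circumball meeting $\partial Q_{3R}$ lies in one of the cubes. Corollary 1 then makes the solution trivial in $Q_{3R}$. So, on $\mathcal E$, the restrictions of solutions to $Q_R$ form a space of dimension at most $\dim\mathcal P+N$, whatever the generic configuration in $Q_R$ is.

*Step 3: local modifications.* Choose a set $Z$ of at least $c_0R^d$ indices whose balls $B_z'$ are disjoint and lie in $Q_R$. Condition on $\Pi$ outside the balls $B_z$, $z\in Z$. This determines $N$, $\mathcal E$ and the set $Z'\subset Z$ of ready indices. Condition also on the points in $B_z$ for $z\in Z\setminus Z'$. Assume that $\mathcal E$ holds and $Z'\ne\emptyset$.

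Let $T$ be the space of restrictions of solutions on $\mathcal S(Q_{4R})$ to the fixed set $\Pi\cap Q_R\setminus\bigcup_{z\in Z'}B_z$. For any generic contents of the remaining balls,

$$\dim\mathcal P\le\dim T\le\dim\mathcal P+N.$$

The constant $\theta=\Pr(\Pi\cap B_0\in\mathcal G_j)$, with the points taken in any order, is positive. Generate the remaining balls as follows. First fill each with a Poisson process conditioned to lie outside $\mathcal G_j$. Then visit them in turn and, independently with probability $\theta$, replace the contents by a Poisson process conditioned to lie in $\mathcal G_j$. The final law is the correct one.

After a replacement at $z$, every solution is trivial on $O_z$, by $(\mathrm B_j)$. Extending it by that trivial field to the former points of $B_z$ gives a solution for the former configuration. Thus $T$ can only shrink. It shrinks strictly if it contained a field that is not trivial on $O_z$.

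Call $z$ *pivotal* if $T$ contains such a field when the turn of $z$ comes. Each pivotal index lowers $\dim T$ with conditional probability $\theta$. The expected number of pivotal indices is therefore at most $N/\theta$. For every other $z\in Z'$, the set $O_z$ is braced at the end. Since $Q_{4R}\subset rz+Q_{5R}$ for $z\in Z$, averaging over $Z$ gives

$$\pi'(5R)\le\frac{Cs^d}{R}\,\pi(R)+CR^de^{-c_0s}.\tag{7}$$

*Step 4: iteration.* Together, (6) and (7) give $\pi(6R)\le Cs^{2d}\pi(R)/R+CR^{-d-1}$. Starting from $\pi(R_0)\le1$, after $d+1$ steps we obtain $\pi(R)=o(R^{-d})$ at $R=6^{d+1}R_0$.

Cover $Q_R$ by the $O(R^d)$ cubes $y+Q_s$ with $y\in\mathbb Z^d\cap Q_R$. With probability tending to $1$, the points of each are braced by $\mathcal S(Q_{2R})$ and neighbouring cubes share $d+1$ points. Their union is then braced. ∎

## 4. Approximation

Fix $\alpha\in(0,1]$, $L>0$ and $\kappa\in(0,1)$. Let $\mathcal H$ be the set of copula densities with $|c(x)-c(y)|\le L|x-y|^\alpha$. Let $U_1,\dots,U_n$ be independent, with a density $q\ge\kappa$ on $\mathbb I$ satisfying the same Hölder bound. Put $h=n^{-1/d}$. Constants, and the meaning of "large $n$", now depend only on $d,\alpha,L,\kappa$.

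**Definition 5 (Admissible sites).** A set $X=\{X_1,\dots,X_n\}\subset(0,1)^d$ is *admissible* if it has distinct coordinates and $\max_k|X_k-U_k|\le n^{-1/2}\log n$.

The sample itself is almost surely admissible. If $q$ is a copula density, so are the pseudo-observations, with probability at least $1-n^{-2}$ for large $n$, by the Dvoretzky–Kiefer–Wolfowitz inequality [9]. Admissible sites need not be generic, and $\mathcal D(X)$ may use any of their Delaunay triangulations.

### 4.1. Correcting the margins

**Proposition 7 (Local correction).** *There is $A_0=A_0(d)\ge5$ such that, with $\lambda=(\log n)^{A_0}$ and $n$ large, the following holds with probability at least $1-n^{-3}$. Let $X$ be admissible, and let $f$ be smooth, balanced and supported in $[\lambda h,1-\lambda h]^d$. Then some balanced $g$, constant on the leaves of $\mathcal D(X)$, satisfies almost everywhere*

$$|g(x)-f(x)|\le\lambda\sup_{|y-x|\le\lambda h}\Big\{h|\nabla f(y)|+h^{d-1}\sum_{i}m_i(y_i)\Big\},\qquad m_i(a)=\sup_{z:\,z_i=a}|\partial_i^df(z)|.\tag{8}$$

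**Proof.** We make Theorem 2 quantitative, discretize $f$, bound the resulting marginal errors, and remove them by duality. Dilate $\mathbb I$ to $[0,M]^d$, where $M=1/h$. Since $d\ge3$, admissible displacements are now $o(1)$.

*Step 1: good blocks.* Call the block $C_z=Rz+Q_{R/2}$ good if, however the sample points in $Rz+Q_{8R}$ are moved by at most $1/K$, the resulting set $Y$ has two properties.

(a) It has at most $K$ points, whose coordinates are $1/K$-separated in each direction. Every ball of radius $R/10$ centred in $Rz+Q_{2R}$ contains at least $d+1$ of them.

(b) For every field $u$, there is $p\in\mathcal P$ with $|u-p|\le K\sum_\sigma|\sigma||Du(\sigma)|$ on $Y\cap(Rz+Q_{2R})$. The sum runs over the simplices on $Y$ whose closed circumballs lie in $Rz+Q_{7R}$ and contain no other point of $Y$.

Suppose that a generic configuration has $W=\Pi\cap Q_{3R}$ braced by $\mathcal S(Q_{6R})$. Interpolate $u$ at $d+1$ fixed points of $W$, and change the leading coefficient of the first polynomial to obtain $p^u\in\mathcal P$. The linear map $u\mapsto(u-p^u)|_W$ vanishes on solutions. It is therefore a matrix times $(Du(\sigma))_\sigma$, with entries rational over $\mathbb Q$ in the coordinates. By genericity this is an identity of rational functions, so it persists nearby with bounded entries. Hence (b) holds at $z=0$ for all large $K$.

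By Theorem 2, we can fix $R$ and then $K$ so that a block of a homogeneous Poisson process is bad with arbitrarily small probability. The choice is uniform over intensities in $[\kappa,1+L\sqrt d]$. For $R$ this follows by scaling. For $K$ it follows because the laws on $Q_{8R}$ are bounded by a fixed multiple of the law with the largest intensity.

Poissonize the sample. On each $Rz+Q_{8R}\subset[0,M]^d$, its law is within $O(h^\alpha)$ in total variation of a homogeneous one. Declare all other blocks good; we will not use their properties. Apply Proposition 6, and condition on having $n$ points, which costs a factor $O(\sqrt n)$. With probability at least $1-n^{-3}$, all holes have diameter at most $t=(\log n)^2$. We work on this event, and write $\lesssim$ for inequalities up to a factor $Ct^b$ with $b=b(d)$.

*Step 2: discretization.* Put $\mathbb J=[t^2,M-t^2]^d$. The support of $f$ lies at distance at least $t^2$ from $\partial\mathbb J$. There are sites near all the points of $\{t^2/2,M-t^2/2\}^d$, so $\mathbb J\subset\operatorname{conv}X$. A simplex within $O(t)$ of $\mathbb J$ either lies in a hole or meets a nearby sea block. In the latter case its diameter is at most $R/5$, by (a). In both cases its diameter is at most $t$.

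Fix a point in each hole. If a simplex $\sigma$ has a facet contained in a hole, let $x_\sigma$ be the point of that hole. The hole is unique, since any two facets of $\sigma$ intersect. Otherwise choose $x_\sigma\in\sigma$. Set $w=f(x_\sigma)$ on $\sigma$ and $w=0$ on the outer leaf. Then $w$ is supported in the interior of $\mathbb J$, it jumps only across facets meeting the sea, and

$$|w(x)-f(x)|\le2t\sup_{|y-x|\le2t}|\nabla f(y)|.\tag{9}$$

*Step 3: a smooth field.* Take any smooth $\Phi_1,\dots,\Phi_d$, and define $\phi$ and $u$ as in (2). Let $e(x)$ be the sum of $|\int_\sigma\phi|$ over the simplices contained in the ball of radius $5t$ about $x$.

For a sea block near $\mathbb J$, let $p^z$ be given by (b). For any other block near $\mathbb J$, use the field of a nearest sea block. The fields of two touching sea blocks both approximate $u$ at $d+1$ sites with separated coordinates. Lagrange interpolation bounds their difference, and evaluating it at distance $O(t)$ costs a factor $O(t^d)$.

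Proposition 6 joins sea blocks at distance $O(t)$ by chains of $O(t^d)$ sea blocks. Summing along such a chain and using (2), we find that all derivatives of $p^z-p^{z'}$ at $x\in\mathbb J$ are $\lesssim e(x)$, whenever $C_z$ and $C_{z'}$ are within distance $R$ of $x$.

Let $(\theta_z)$ be a smooth partition of unity by translates, with $\theta_z$ supported within distance $R$ of $C_z$. Put $P=\sum_z\theta_zp^z$. The derivatives of $P-p^z$ of order at most $d$ are $\lesssim e$ within distance $R$ of $C_z$. Since $p^z$ is trivial, we have on $\mathbb J$

$$|\partial_jP_i|\lesssim e\quad(j\ne i),\qquad\Big|\sum_i\partial_i^dP_i\Big|\lesssim e.\tag{10}$$

If a facet $F\subset\mathbb J$ meets a sea block $C_z$, apply (1) with $k=d-1$ to $\Phi_i-p_i^z$. Properties (a) and (b), with the bound on $P-p^z$, give

$$\Big|\int_F\{\Phi_i^{(d-1)}(x_i)-\partial_i^{d-1}P_i(x)\}\Big|\lesssim\sup_Fe.\tag{11}$$

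*Step 4: duality.* Integration by parts in the last term shows that

$$\int w\phi=\sum_i\int w\,\partial_i\{\Phi_i^{(d-1)}-\partial_i^{d-1}P_i\}+\int(w-f)\sum_i\partial_i^dP_i+(-1)^d\sum_i\int P_i\,\partial_i^df.$$

By the divergence theorem, the first term is a sum over facets of the jump of $w$, times a component of the unit normal, times the integral in (11). Only facets meeting the sea contribute, and each sea block meets boundedly many of them. Their jumps are controlled by (9). The second term is controlled by (9) and (10).

For the third term, $\partial_i^df$ integrates to zero on each slice $\mathbb J_a=\mathbb J\cap\{x_i=a\}$, because $f$ is balanced. The $L^1$ Poincaré inequality on this slice and (10) yield

$$\Big|\int_{\mathbb J_a}P_i\,\partial_i^df\Big|\le CMm_i(a)\sum_{j\ne i}\int_{\mathbb J_a}|\partial_jP_i|\lesssim Mm_i(a)\int_{\mathbb J_a}e.$$

Insert the definition of $e$ and exchange summations. This gives

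$$\Big|\int w\phi\Big|\lesssim\sum_\sigma\beta_\sigma\Big|\int_\sigma\phi\Big|,\qquad\beta_\sigma=\sup_{\operatorname{dist}(y,\sigma)\le10t}\Big\{|\nabla f(y)|+M\sum_im_i(y_i)\Big\},$$

where the sum runs over the simplices within $5t$ of $\mathbb J$.

By the Hahn–Banach theorem, there are numbers $|\gamma_\sigma|\lesssim\beta_\sigma$ such that $\int w\phi=\sum_\sigma\gamma_\sigma\int_\sigma\phi$ for all such $\phi$. Thus $g=w-\sum_\sigma\gamma_\sigma\mathbf 1_\sigma$ is balanced. Using (9) and undoing the dilation proves (8). ∎

### 4.2. The sharp rate

**Theorem 3 (Approximation rate).** *Let $d\ge3$. There is $A=A(d)$ such that, for large $n$, with probability at least $1-n^{-2}$, every admissible $X$ satisfies*

$$(\log n)^{-A}\,n^{-\alpha(d-1)/d^2}\ \le\ \sup_{c\in\mathcal H}\ \inf_{c'\in\mathcal C(\mathcal D(X))}\|c-c'\|_1\ \le\ (\log n)^{A}\,n^{-\alpha(d-1)/d^2}.$$

**Proof.** *Upper bound.* Let $c\in\mathcal H$ and $f=c-1$. Put $\rho=\lambda h^{1-1/d}$ and $J=\lceil\log_2n\rceil$. We must cut $f$ off near the boundary while preserving positivity, and we do so in $J$ layers.

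For $1\le k\le J$, rescale $f$ affinely to $[5k\rho,1-5k\rho]^d$ and extend it by zero. Convolve with a nonnegative product mollifier supported in $[-\rho,\rho]^d$. The result $f_k$ is smooth and balanced, with $f_k\ge-1$ and $\|f_k-f\|_1\le C(k\rho)^\alpha$.

For $1\le j\le d$, we have $|\partial_i^jf_k(y)|\le C\rho^{-j}$ everywhere. The bound improves to $C\rho^{\alpha-j}$ unless $y_i$ is within $\rho$ of $5k\rho$ or $1-5k\rho$. Let $S_k$ be the set of points with some coordinate within $2\rho$ of these two values. Proposition 7 gives balanced functions $g_k$ with

$$|g_k-f_k|\le C(h^{1/d}+\lambda^{1-d})(\rho^\alpha+\mathbf 1_{S_k})\le\tfrac12(\rho^\alpha+\mathbf 1_{S_k}).$$

Put $g=\sum_{k\le J}2^{-k}g_k$. If $k_0$ is the least index with $x\in S_{k_0}$, then $f_k(x)=0$ for $k>k_0$, and so

$$g(x)\ge-(1-2^{-k_0})-\rho^\alpha-\tfrac12\sum_{k\ge k_0}2^{-k}=-1-\rho^\alpha.$$

The same bound holds if there is no such index. Hence $c'=1+g/(1+\rho^\alpha)$ belongs to $\mathcal C(\mathcal D(X))$. It satisfies $\|c'\|_\infty\le C$ and $\|c'-c\|_1\le C\rho^\alpha$, as required.

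*Lower bound.* We construct a bounded function that is orthogonal to every feasible $c'-1$ but correlated with an oscillating copula density.

Put $\gamma=(\log n)^{-d}$. Join two sites if $|v-v'|\le2h\log n$ and $|v_1-v_1'|\le\gamma h$. For every admissible $X$, this graph is contained in the graph on the sample with both thresholds doubled. In the latter, the expected number of self-avoiding paths with $k=\lceil\log n\rceil$ edges is at most $n(C/\log n)^k$.

So, with probability at least $1-n^{-3}$, all components have diameter at most $Ch(\log n)^2$ and, by a union bound, every ball of radius $h\log n$ in $\mathbb I$ contains a site. Then $[1/8,7/8]^d\subset\operatorname{conv}X$, and the simplices meeting this cube have diameter at most $2h\log n$.

Fix a smooth $\psi$ supported in $(1/4,3/4)^d$ with $\int\psi(x)\cos(2\pi x_2)\,dx=1$. Choose $\omega\in2\pi\mathbb N$ of order $h^{-(1-1/d)}(\log n)^{d+1}$. Let $\Psi$ be the sinusoid with $\Psi^{(d)}(a)=\cos(\omega a)$. Pick one site in each component, and write $\bar v$ for the one in the component of $v$. Define

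$$u_1(v)=\Psi(v_1)\psi(\bar v),\qquad u_2=\dots=u_d=0.$$

Set $T=d!\,Du(\sigma)$ on each simplex $\sigma$, and $T=0$ on the outer leaf. By Proposition 1, $\int(c'-1)T=0$ for all $c'\in\mathcal C(\mathcal D(X))$.

Both $T$ and $\psi$ vanish on the outer leaf and on the simplices missing $[1/8,7/8]^d$. On any other simplex, the numbers $\psi(\bar v)$ are within $Ch(\log n)^2$ of the values of $\psi$. They coincide for vertices whose first coordinates differ by at most $\gamma h$.

Sort the vertices of this simplex by first coordinate, and interpolate by smooth steps across the larger gaps. We obtain a function $\chi$, with values between the extremes of the $\psi(\bar v)$, such that

$$\chi(v_1)=\psi(\bar v),\qquad|\chi^{(j)}|\le Ch(\log n)^2(\gamma h)^{-j}\quad(1\le j\le d).$$

By (1), $T$ is the mean of $(\Psi\chi)^{(d)}(x_1)$ over the simplex. Since $\omega\gamma h$ is of order $h^{1/d}\log n$, Leibniz's rule gives

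$$\|T-\cos(\omega x_1)\psi\|_\infty\le C\{\omega h\log n+h(\log n)^2(\omega\gamma h)^{-d}\}=o(1).$$

Finally, let $c_\omega=1+a\cos(\omega x_1)\cos(2\pi x_2)$ with $a=c_0\omega^{-\alpha}$. This density lies in $\mathcal H$ if $c_0$ is small. For every feasible $c'$,

$$C\|c_\omega-c'\|_1\ge\int(c_\omega-c')T=\int(c_\omega-1)T=a\{\tfrac12+o(1)\}.$$

This proves the lower bound. ∎

**Corollary 2 (Universal approximation).** *Let $d\ge3$ and $1\le p<\infty$. For every copula density $c\in L^p$, the $L^p$ distance from $c$ to $\mathcal C(\mathcal D(X))$ tends to zero almost surely along any sequence of admissible sites.*

Indeed, the rescaling and mollification above show that smooth copula densities are dense. Each of them belongs to $\mathcal H$ for $L$ large enough, and its approximants are uniformly bounded. The Borel–Cantelli lemma concludes.

**Remark 3 (Cost of the constraints).** Outside a boundary layer of width $O(h\log n)$, the simplices have diameter $O(h\log n)$ with high probability. Unconstrained leaf averages therefore have $L^1$ error $O((h\log n)^\alpha)$. Uniform margins cost a factor $n^{\alpha/d^2}$, up to logarithms.

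## 5. Estimation

Suppose that we observe $n$ independent vectors with unknown continuous margins and copula density $c$ in $\mathcal H_\kappa=\{c\in\mathcal H:c\ge\kappa\}$.

**Algorithm 1 (Delaunay copula estimator).**

1. Divide the ranks by $n+1$ to obtain the sites $X$, and compute $\mathcal D(X)$.
2. Compute the histogram $\tilde c$ of $X$ on the regular grid with $m=\lceil n^{1/(2\alpha+d)}\rceil$ intervals per axis.
3. Return a minimizer $\hat c$ of $\|c'-\tilde c\|_1$ over $c'\in\mathcal C(\mathcal D(X))$.

By Proposition 1, the last step is a linear program, of size polynomial in $n$ for fixed $d$.

**Theorem 4 (Risk).** *Let $d\ge3$, and put $r_n=n^{-\alpha/(2\alpha+d)}$ and $b_n=n^{-\alpha(d-1)/d^2}$. For large $n$,*

$$\sup_{c\in\mathcal H_\kappa}\mathbb E\|\hat c-c\|_1\le Cr_n+(\log n)^Ab_n.$$

*Every estimator has maximal risk at least $c_0r_n$ over $\mathcal H_\kappa$. Every estimator with values in $\mathcal C(\mathcal D(X))$ has maximal risk at least $c_0\{r_n+(\log n)^{-A}b_n\}$.*

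*In particular, $\hat c$ attains the minimax rate $r_n$ if $\alpha>d/(2d-2)$, and no copula estimator on $\mathcal D(X)$ attains it if $\alpha<d/(2d-2)$.*

**Proof.** Let $\mu$ and $\mu_n$ be the law and the empirical law of the unobserved copula sample. A pseudo-observation falls in a grid cell $B$ exactly when the corresponding sample point falls in a box $\hat B$, obtained by moving the interior grid coordinates to order statistics. The largest displacement $\Delta$ satisfies $\mathbb E\Delta\le Cn^{-1/2}$, by [9].

Unions of cells of product partitions with $m$ intervals per axis pick out at most $(n+1)^{dm}2^{m^d}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality [8, Chapter 3] gives

$$\mathbb E\sum_B|\mu_n(\hat B)-\mu(\hat B)|\le C\sqrt{m^d/n}.$$

Moreover $\sum_B\big||\hat B|-|B|\big|\le2dm\Delta$, so the Hölder bound gives

$$\sum_B|\mu(\hat B)-\mu(B)|\le C\{m\Delta+(m^{-1}+\Delta)^\alpha\}.$$

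Adding the histogram bias $Cm^{-\alpha}$ yields $\mathbb E\|\tilde c-c\|_1\le Cr_n$. By the definition of $\hat c$,

$$\|\hat c-c\|_1\le2\|\tilde c-c\|_1+\inf_{c'\in\mathcal C(\mathcal D(X))}\|c'-c\|_1.$$

Theorem 3 with $q=c$ proves the upper bound, the exceptional events contributing $O(n^{-2})$.

The first lower bound is classical. Let $\varphi\ne0$ be smooth, supported in $(0,1)$ and of integral zero. For small $c_0$, the functions

$$1+c_0m^{-\alpha}\sum_{k\in\{0,\dots,m-1\}^d}\pm\prod_i\varphi(mx_i-k_i)$$

belong to $\mathcal H_\kappa$. Changing one sign gives an $L^1$ distance of order $m^{-\alpha-d}$ and a squared Hellinger distance at most $Cc_0^2/n$. Assouad's lemma [20, Chapter 2] gives a risk of order at least $r_n$, even with known margins.

For the second lower bound, the density $c_\omega$ in the proof of Theorem 3 is deterministic and belongs to $\mathcal H_\kappa$ for large $n$. Apply that proof with $q=c_\omega$. The threshold follows by comparing the exponents of $r_n$ and $b_n$. ∎

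**Remark 4 (The quadratic program).** The weights of [13] are the $L^2$ projection $\check c$ of the histogram on $\mathcal L$ onto $\mathcal C(\mathcal L)$. Suppose that we have $n$ true observations from a bounded copula density $c$. Let $\mathcal L$ be the Delaunay partition of uniform sites drawn independently of the data. Their number tends to infinity slowly enough that $\mathbb E\#\mathcal L=o(n)$.

The projection is $1$-Lipschitz, and $c$ has the same projection as its leaf averages. Therefore

$$\mathbb E\|\check c-c\|_2\le\{\|c\|_\infty\,\mathbb E\#\mathcal L/n\}^{1/2}+\mathbb E\inf_{c'\in\mathcal C(\mathcal L)}\|c-c'\|_2.$$

For $d\ge3$, this tends to zero by Corollary 2 and bounded convergence. For $d=2$, or with Voronoi leaves, the same program almost surely returns the independence copula, whatever the data.

## 6. Conclusion

Whether polytopic leaves can be weighted within the copula constraints depends on both the tessellation and the dimension. Generic Voronoi partitions and planar triangulations leave no freedom. From dimension three onwards, random Delaunay partitions approximate every copula density, with a polynomial loss of resolution. For Lipschitz densities bounded away from zero, this loss is smaller than the statistical error, and the Delaunay partition of the ranks carries a proper copula estimator with the minimax rate.

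Some questions remain. Theorem 1 covers jittered ranks but not raw ranks, which are not generic. The logarithms in Theorem 3 are not optimized, so the case $\alpha=d/(2d-2)$ is settled only up to logarithms. Algorithm 1 also uses $\alpha$ in its pilot estimate. The inequality in the proof of Theorem 4 accepts any pilot, so kernel [10], Bernstein [16] or wavelet [2] estimates could be used instead.
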